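\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\E}{\mathrm{E}}
\newcommand{\suc}{\mathsf{s}}

\begin{document}
\title{Overflow Thresholds of Two-Party Conversations with Unequal Symbol Costs: When Turn-by-Turn Coding Is Exactly Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study lossless coding of a \emph{conversation}: two parties alternately choose letters from a finite alphabet, and the replies to all possible pasts are independent and identically distributed. Code symbols have memoryless costs, and every interactive protocol is allowed. We show that the optimal overflow threshold does not depend on the permitted overflow probability $\varepsilon<1$. Its distance from the cost of an optimal one-letter prefix code tends to zero with the largest letter probability. For two code symbols and equiprobable letters, we determine the first- and second-order thresholds exactly if the source alphabet is large enough for the given costs, or if it is binary and the costs are nearly equal. Encoding each turn separately is then optimal. In particular, with shared randomness, a noiseless binary channel with nearly equal costs $c_1\ne c_2$ has interactive capacity exactly $2/(c_1+c_2)$ bits per unit cost, strictly below its Shannon capacity.
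\end{abstract}

\section{Introduction}
When code symbols have unequal costs, a variable-length code can be judged by its average cost or by its overflow probability, the probability that the cost exceeds a threshold. For an i.i.d.\ source of entropy $H$, the best average cost per letter is $H/\alpha$, where $\alpha$ is the cost capacity \cite{Shannon,Krause}. Han and Uchida \cite{HU} extended this to general sources. Karp \cite{Karp} studied the least average cost $\ell$ of a prefix code for a single letter, and Varn \cite{Varn} solved the equiprobable case. The overflow criterion was studied by Merhav \cite{Merhav} and, with costs, by Uchida and Han \cite{UH}. Nomura and Matsushima \cite{NM} determined its first- and second-order thresholds. In their formulas the cost function appears only through $\alpha$, and the source only through its information spectrum.

These limits are reached by an encoder that sees a whole block. In a conversation, a party's next letter depends on a reply that it has not yet heard. The parties can still attempt block coding: they may guess replies, answer several possible replies at once, or leave a letter ambiguous and repair it later. We ask how much of the gap between $\ell$ and $H/\alpha$ such methods recover.

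This is a question in Yao's model of communication \cite{Yao}. Deterministic protocols can be compressed to within a constant factor of their entropy \cite{DW,BMY}, but such bounds do not give the rate. For noisy channels, Schulman \cite{Schulman} showed that the interactive capacity is positive. Kol and Raz \cite{KR} separated it from the Shannon capacity for small noise, under assumptions on the speaking order; see also \cite{Haeupler}. Ben-Yishai, Kim, Ordentlich and Shayevitz \cite{BKOS} list as open any nontrivial upper bound for a fixed noisy channel. The closest earlier work is \cite{KR}. Our source is the pointer-jumping game used there, and we take from it the idea that information about branches not taken is wasted.

In this paper we prove the following for noiseless channels with memoryless costs.
\begin{enumerate}
\item For every $\varepsilon<1$, the optimal overflow threshold equals the optimal average cost per turn $\rho$ (Theorem~\ref{t:strong}).
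\item We have $0\le\ell-\rho=O((\ln(1/p))^{-1/3})$, where $p$ is the largest letter probability (Theorem~\ref{t:diffuse}).
\item Take two code symbols and $M$ equiprobable letters. If $M$ is large enough for the given costs, or if $M=2$ and the costs are nearly equal, the least average cost of $n$ turns is exactly $n\ell$ for every $n$ (Theorem~\ref{t:exact}). The binary case gives an exact interactive capacity below the Shannon capacity (Corollary~\ref{c:cap}).
\item In the same cases, the second-order threshold is Gaussian, with the variance of the optimal codeword cost (Theorem~\ref{t:second}). For one-way coding of the same letters this term is zero.
\end{enumerate}
The main obstacle to an exact result is that a small amount $w$ of leaked information could bias a future letter by $\sqrt w$, and a saving proportional to this bias would outweigh the price $w$. We show that the total bias is in fact at most \emph{linear} in the wasted information.

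\section{Preliminaries}
\subsection{Conversations and protocols with cost}
Logarithms are natural. Let $P$ be a distribution with full support on a finite set $\mathcal X$ of size $M\ge2$. Let $H$ be its entropy and $p=\max_xP(x)$.

A \emph{node} is a string $v$ over $\mathcal X$ of length, or depth, $|v|\le n$. Alice owns the nodes of even depth and Bob those of odd depth. Each node with $|v|<n$ has a \emph{label} $Y_v$, known only to its owner. The labels are independent with law $P$. The conversation $X^n$ is defined by $X_k=Y_{X^{k-1}}$, so it is i.i.d.\ with law $P$. A node is \emph{on the path} if it is a prefix of $X^n$.

The code alphabet is $\{1,\dots,K\}$, $K\ge2$, with costs $0<c_1\le\dots\le c_K$. The cost $c(u)$ of a string is the sum of its symbol costs. The cost capacity $\alpha$ solves $\sum_ie^{-\alpha c_i}=1$, and we put $q(u)=e^{-\alpha c(u)}$.

In a \emph{protocol}, the history $U^{t-1}$ determines whether communication has ended and, if not, who speaks. The speaker chooses $U_t$ from the history, its own labels and private randomness. The length is bounded, and the output is a function of the complete transcript $U$. The protocol is \emph{lossless} if the output always equals $X^n$. Randomness, even shared, does not affect the optimal values below, since it can be fixed at its best value.

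Let $\ell$ be the least average cost of a prefix code for $P$. We use the known fact \cite{HU} that every distribution has a prefix code $\varphi$ with
\begin{equation}\label{e:hu}
\alpha c(\varphi(x))\le-\ln P(x)+C_0,\qquad C_0=\ln2+\alpha c_K .
\end{equation}
Thus the redundancy $r=\alpha\ell-H$ lies in $[0,C_0]$. Let $E_n$ be the infimum of $\E c(U)$ over lossless protocols for $n$ turns. Protocols can be concatenated, so $E_n$ is subadditive, and
\begin{equation}\label{e:rho}
H/\alpha\le\rho:=\lim_nE_n/n=\inf_nE_n/n,\qquad E_n\le n\ell .
\end{equation}

\subsection{Overflow probability of transcript cost}
We use the criteria of \cite{NM}.
\begin{definition}
A sequence $\eta_n$ is $\varepsilon$-achievable if there are lossless protocols with $\limsup_n\Pr\{c(U)>\eta_n\}\le\varepsilon$. We write $R(\varepsilon)$ for the infimum of $R$ such that $nR$ is $\varepsilon$-achievable, and $L(\varepsilon,a)$ for the infimum of $L$ such that $na+L\sqrt n$ is $\varepsilon$-achievable.
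\end{definition}

Our converses also allow errors. Let $\suc(n,\eta)$ be the maximum, over all protocols, of the probability of \emph{success}: the cost is at most $\eta$ and the output is $X^n$. By Kraft's inequality at most $e^{\alpha\eta}$ transcripts have cost at most $\eta$, so
\begin{equation}\label{e:count}
\suc(n,\eta)\le e^{\alpha\eta}p^n .
\end{equation}
Unless stated otherwise, implied constants depend only on $P$ and the costs.

\section{Key Lemmas}
Fix a lossless protocol, and call $W=H(U|X^n)$ its \emph{waste}. If $P_t$ is the law of $U_t$ given $U^{t-1}$, then
\begin{equation}\label{e:account}
\alpha\E c(U)=nH+W+\E\sum_tD(P_t\|q).
\end{equation}

Given any history, the inputs of the two parties are independent. Let $F_v$ be the event that the labels held by the owner of $v$, at the proper prefixes of $v$, agree with $v$. Let $G_v$ be the same event for the other party. Then $v$ is on the path exactly when both occur. Put
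\[
f_t(v)=\Pr\{F_v|U^t\},\qquad g_t(v)=\Pr\{G_v|U^t\},\qquad \pi^v_t(x)=\Pr\{Y_v=x|F_v,U^t\},
\]
with $\pi_t^v=P$ if $f_t(v)=0$. The quantities $f_t(v)$ and $\pi_t^v$ change only when the owner of $v$ speaks, and $g_t(v)$ only when the other party speaks. Moreover,
\begin{equation}\label{e:child}
f_t(vx)=g_t(v),\qquad g_t(vx)=f_t(v)\pi_t^v(x).
\end{equation}
Let $d(y,z)=y\ln(y/z)-y+z\ge0$, so that $D(\pi\|P)=\sum_xd(\pi(x),P(x))$. At a stopping time that never occurs, a process is given its final value.

\begin{lemma}\label{l:waste}
For any stopping times $T=T(v,x)$ of the history,
\[
\sum_{|v|<n}\sum_x\E\big[f_T(v)(1-g_T(v))\,d(\pi_T^v(x),P(x))\big]\le W .
\]
\end{lemma}
\begin{IEEEproof}
The process $f_t\,d(\pi_t(x),P(x))=d(f_t\pi_t(x),f_tP(x))$ is a convex function of a martingale. It never moves at the same step as the martingale $g_t$. Its products with $g_t$ and with $1-g_t$ are therefore submartingales, and it suffices to treat the final time.

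Order the labels by depth. The chain rule gives $W\ge\sum_vI(U;Y_v|X^n,Y_{<v})$. The event $B=F_v\cap G_v^c$ is determined by $Y_{<v}$. On $B$ the node $v$ is off the path, so $Y_v$ has law $P$ and is independent of $(X^n,Y_{<v})$. Hence the term for $v$ is at least
\[
\Pr\{B\}\,I(U;Y_v|B)=\E\big[f(v)(1-g(v))D(\pi^v\|P)\big].
\]
\end{IEEEproof}

Fix $\beta\in(p,1)$, and put $\theta=\beta/(1-\beta)$ and $\lambda=\ln(\beta/p)-1+p/\beta>0$. Then
\begin{equation}\label{e:lambda}
d(y,P(x))\ge\lambda y\qquad\text{for }y>\beta .
\end{equation}
We say that $v$ \emph{opens} at the first time $\tau(v)$ with $g_t(v)>\beta$. Informally, the owner of $v$ has then heard enough to start on its label. Every node on the path opens, and we write $\tau_k=\tau(X^k)$. By \eqref{e:child}, no node opens before its grandparent, so $\tau_k\le\tau_{k+2}$. Call $k$ an \emph{inversion} if $\tau_k<\tau_{k-1}$.

For the symbol at time $t$, let $j(t)$ be the least $k$ such that the speaker owns $X^k$ and $\tau_k\ge t$, or $n$ if there is none. Put $\mathcal H_t=(U^{t-1},X^{j(t)})$. Call $U_t$ \emph{exceptional} if it differs from its most likely value given $\mathcal H_t$, with ties broken by a fixed order.

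\begin{lemma}\label{l:open}
\begin{enumerate}
\item[(a)] The expected number of nodes $v$ that open and satisfy $F_v^c\cap G_v$ is at most $W/\lambda$. The expected number that open and satisfy $F_v^c$ is at most $W/(\beta\lambda)$. The expected number of inversions is at most $\theta W/\lambda$.
\item[(b)] Both $\sum_tH(U_t|\mathcal H_t)$ and the expected number of exceptional symbols are at most $(1+\theta)W$.
\item[(c)] We have $\sum_{k<n}\E\|\pi^{X^k}_{\tau_k}-P\|_1\le A_0W$, where
\[
A_0=\sum_{i\ge1}\sqrt{8(i+1)\beta^i(1+\theta)(1+\theta+2\theta/\lambda)} .
\]
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(a) When $wx$ opens, $\pi^w(x)>\beta$. Lemma~\ref{l:waste} with $T(w,x)=\tau(wx)$, together with \eqref{e:child} and \eqref{e:lambda}, gives
\[
\sum_v\E\big[1\{v\text{ opens}\}\,g_{\tau(v)}(v)(1-f_{\tau(v)}(v))\big]\le W/\lambda .
\]
This is the first claim, and $g_{\tau(v)}(v)>\beta$ gives the second. If $k$ is an inversion, then $f(X^k)=g(X^{k-1})\le\beta$ at time $\tau_k$. The third claim follows because $f\le\beta$ implies $fg\le\theta g(1-f)$.

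(b) Let $\tau^\gamma(v)$ and $\tau_k^\gamma$ be the opening times with $\gamma\in(0,1)$ in place of $\beta$. The submartingale $Z_t=f_t(v)D(\pi_t^v\|P)$ starts at zero. The conditional mean increments of $g_tZ_t$ and $(1-g_t)Z_t$ are those of $Z_t$ multiplied by $g_{t-1}$ and $1-g_{t-1}$. For $t\le\tau^\gamma(v)$ we have $g_{t-1}\le\gamma$. Summing over $v$ and using Lemma~\ref{l:waste}, we obtain
\begin{equation}\label{e:fore}
\sum_{k<n}\E D\big(\pi^{X^k}_{\tau_k^\gamma}\big\|P\big)\le\frac{\gamma}{1-\gamma}W .
\end{equation}
The event $j(t)\le k$ is determined by $(U^{t-1},X^k)$. By the chain rule, $H(U_t|\mathcal H_t)-H(U_t|U^{t-1},X^n)$ is thus the sum over $k$ of $I(U_t;X_{k+1}|U^{t-1},X^k)$, restricted to that event. A term vanishes unless the speaker owns $X^k$, and then the event is $t\le\tau_k$. Summed over $t$, these terms telescope to the left side of \eqref{e:fore} with $\gamma=\beta$. This proves the entropy bound. The second bound follows because the entropy of a distribution is at least one minus its largest probability.

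(c) Fix $k$ and condition on $X^k=v$. Then $\pi_t^v$ is a martingale, and $N_t=\|\pi_t^v-P\|_1$ is a submartingale with $N_0=0$. Put $T_i=\tau^{\beta^i}(v)$, so that $T_1=\tau_k$ and $T_i=0$ for large $i$.

If the owner of $v$ speaks at a time $t\le\tau_k$, then $j(t)\le k$, so the non-exceptional value of $U_t$ is determined by the history. The martingale identity and the triangle inequality give
\begin{equation}\label{e:rare}
\E[N_t-N_{t-1}|U^{t-1}]\le2\E[N_t1\{U_t\text{ exceptional}\}|U^{t-1}] .
\end{equation}
Let $T$ be the time of the owner's first exceptional symbol after $T_{i+1}$, and let $B_{k,i}=\{T\le T_i\}$. Sum \eqref{e:rare} from $T_{i+1}$ to $\min(T,T_i)$, and use the submartingale property after $T$. This yields
\[
\E N_{T_i}-\E N_{T_{i+1}}\le\E[(N_T+N_{T_i})1_{B_{k,i}}]\le2\E[N_{T_i}1_{B_{k,i}}].
\]
Now average over $v$ and sum over $i$ and $k$. By Cauchy--Schwarz, Pinsker's inequality and \eqref{e:fore}, the sum in (c) is at most
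\begin{equation}\label{e:cs}
2\sum_{i\ge1}\Big(2\beta^i(1+\theta)W\sum_k\Pr\{B_{k,i}\}\Big)^{1/2}.
\end{equation}

It remains to count the events $B_{k,i}$. Call $l$ \emph{premature} if $\pi_s^{X^l}(X_{l+1})>\beta$ at some time $s<\tau_{l-1}$. Then either $l$ is an inversion or $s\le\tau_l$. For the latter case, stop each pair $(v,x)$ when $\pi^v(x)$ first exceeds $\beta$. By \eqref{e:lambda}, the submartingale property and \eqref{e:fore}, the expected number of such $l$ is at most $\theta W/\lambda$. So the expected number of premature indices is at most $2\theta W/\lambda$.

Suppose that $B_{k,i}$ occurs, and let $j=j(T)$. Then $j\le k$, and $j$ has the parity of $k$. If $k-j\le2i$, charge $k$ to the exceptional symbol $U_T$. Otherwise put $s=T_{i+1}$, so that $s<\tau_j$. By \eqref{e:child},
\[
\beta^{i+1}<g_s(X^k)\le\prod_{l\in\{k-1,k-3,\dots,k-2i-1\}}\pi_s^{X^l}(X_{l+1}).
\]
Some factor exceeds $\beta$. Its index $l$ is premature because $\tau_{l-1}\ge\tau_j$, and we charge $k$ to $l$. For fixed $i$, each symbol or index is charged at most $i+1$ times. Thus $\sum_k\Pr\{B_{k,i}\}\le(i+1)(1+\theta+2\theta/\lambda)W$, and \eqref{e:cs} proves (c).
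\end{IEEEproof}

The next lemma reduces a protocol to imperfect codes for one letter. A \emph{local code} consists of the leaf set $\mathcal S$ of a finite full $K$-ary tree, a distribution $Q$ on $\mathcal S$, a decoder $\psi:\mathcal S\to\mathcal X$, and a measure $\nu\le Q$ whose image $\bar\nu$ under $\psi$ satisfies $\bar\nu\le P$. The tree may be a single root. The measure $\nu$ stands for the correctly decoded part of $Q$. Put
\[
\zeta=1-\sum_u\nu(u),\qquad h=\sum_u\nu(u)\ln\frac{\bar\nu(\psi(u))}{\nu(u)} .
\]
Thus $\zeta$ measures failure, and $h$ is the entropy of the codeword given the letter.

\begin{lemma}\label{l:local}
Let $n\ge2$ and $A=A_0+3/\lambda$. There is a random local code such that
\[
(n-1)\E D(Q\|q)\le\alpha\E c(U)-nH-W,\qquad (n-1)\E h\le(1+\theta)W,\qquad (n-1)\E\zeta\le AW .
\]
\end{lemma}
\begin{IEEEproof}
Take a node $v$ with $|v|\le n-2$. Condition on a history at which $v$ opens, and on the entire input $y$ of the non-owner, including its randomness, where $y$ satisfies $G_v$. Give this choice a weight equal to its probability. Every node on the path opens, so the total weight is at least $n-1$. It therefore suffices to bound the three weighted sums.

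For $x\in\mathcal X$, let $v_x$ be the grandchild $v\,x\,y_{vx}$. The \emph{window} of $v$ starts at $\tau(v)$ and ends as soon as some $v_x$ has opened or $f_t(v)\le1/2$. Losslessness ensures that one of these happens. Given $y$, the owner's symbols determine the history. Hence the strings that the owner can send in the window form a prefix-free set. Complete it to a leaf set $\mathcal S$, and let $Q$ be the law of the string.

No symbol is counted in two windows. Indeed, let $v$ and $v'$ have the same owner and agree with $y$. If they are incomparable, then $F_v$ and $F_{v'}$ are disjoint, so $f_t(v)$ and $f_t(v')$ cannot both exceed $1/2$. If $v'$ properly extends $v$, it extends some $v_x$ and opens no earlier than $v_x$. Also, conditioning on $y$ does not change the law $P_t$ of an owner's symbol. The first inequality now follows from the chain rule and \eqref{e:account}.

If some $v_x$ has opened at the end of the window, let $\psi$ output the least such $x$. Otherwise let $\psi$ be arbitrary. Let $\nu_0$ be the part of $Q$ on which the first case occurs and the chosen $v_x$ is on the path. Obtain $\nu$ by scaling $\nu_0$ down on each $\psi^{-1}(x)$ just enough that $\bar\nu\le P$.

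There are three losses of mass. First, the chosen $v_x$ may be off the path. It is then a node counted in the first claim of Lemma~\ref{l:open}(a). Second, the window may end with $f_t(v)\le1/2$. Then $v$ itself is such a node with conditional probability at least $1/2$. These two losses total at most $3W/\lambda$. Third, $\bar\nu_0\le f(v)\pi^v$, evaluated at $\tau(v)$, so scaling loses at most $f(v)\|\pi^v-P\|_1$. By Lemma~\ref{l:open}(c) this totals at most $A_0W$.

Finally, restricting a measure or scaling it down cannot increase its contribution to $h$. So $h$ is at most the sum over $x$ of the probability that $vx$ is on the path, times the entropy of the string given this event. On that event an owner's symbol in the window has $j(t)=|v|+2$, and its conditional law is its law given $\mathcal H_t$. The chain rule and Lemma~\ref{l:open}(b) give the bound on $h$.
\end{IEEEproof}

If constants may depend on $M$, we can say more: all but $O(W)$ turns are sent with ordinary prefix codes. Take $\beta=3/4$, $t_0=0$ and $t_k=\max(\tau_{k-1},\tau_k)$. These times are nondecreasing. Let the segment $S_k$ be the part of $U$ sent in $(t_{k-1},t_k]$, and let $S_{n+1}$ be the remainder.

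\begin{lemma}\label{l:structure}
Let $P$ be uniform. On an extension of the probability space there are random prefix codes $\varphi_k$ and uniform letters $X'_k$, each $X_k'$ independent of $(\varphi_1,\dots,\varphi_k,X'_1,\dots,X'_{k-1})$, such that
\[
\sum_{k=1}^n\Pr\{S_k\ne\varphi_k(X'_k)\}\le C_MW .
\]
The constant $C_M$ depends only on $M$.
\end{lemma}
\begin{IEEEproof}
Let $\mathcal F_k=(X^k,U^{t_k})$. Call $k$ \emph{defective} if $S_k$ contains an exceptional symbol or one of $k-1,k,k+1$ is an inversion.

Suppose that $k$ is not defective. Then $S_k$ occupies $(\tau_{k-1},\tau_k]$, and its symbols have $j(t)\in\{k,k+1\}$. When $j(t)=k+1$, the letter $X_{k+1}$ is a label of the listener and does not affect the law of $U_t$. So each symbol is the most likely one given $(U^{t-1},X^k)$. Consequently $S_k=\varphi_k(X_k)$ for a map $\varphi_k$ determined by $\mathcal F_{k-1}$.

Put
\[
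\delta_k=\Pr\{k\text{ defective}|\mathcal F_{k-1}\}+\|P_{X_k|\mathcal F_{k-1}}-P\|_1 .
\]
The law in the second term is $\pi^{X^{k-1}}_{\tau_{k-1}}$ unless $k-1$ is an inversion. By Lemma~\ref{l:open}, $\sum_k\E\delta_k$ is at most an absolute constant times $W$.

Suppose that $\delta_k<1/(4M)$. Given $\mathcal F_{k-1}$, each $x$ has probability below $5/(4M)$, and occurs without defect with probability above $3/(4M)$. After the string $\varphi_k(x)$ the node $X^{k-1}x$ opens, so the conditional probability of $x$ exceeds $3/4$. If $\varphi_k(x)$ were a prefix of $\varphi_k(x')$ with $x'\ne x$, this probability would be at most $5/8$. Hence $\varphi_k$ is a prefix code.

If $\delta_k\ge1/(4M)$, which has probability at most $4M\E\delta_k$, replace $\varphi_k$ by a fixed prefix code. Finally, couple $X_k$ maximally with a uniform letter $X_k'$, conditionally on the past.
\end{IEEEproof}

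The last lemma restarts any protocol at a logarithmic price. Its proof uses the averaging idea of round elimination \cite{NW} and the standard balanced search in a tree.

\begin{lemma}\label{l:restart}
Let $1\le n\le N$. Interrupt a deterministic protocol, not necessarily lossless, at a stopping time bounded by $O(N)$. Let $\hat U$ be the history. There is a random depth $J\in\{1,\dots,n\}$ with the following properties.
\begin{enumerate}
\item[(a)] The parties can make $X^J$ public without error by a further exchange of cost $O(\ln N)$. This exchange is determined by $(\hat U,X^J)$.
\item[(b)] If $\hat U$ implies that $v$ is on the path, then $J\ge|v|$.
\item[(c)] Given $(\hat U,X^J)$, the labels of the subtree rooted at $X^J$ are within expected variational distance $O(N^{-9})$ of their prior law.
\item[(d)] The probability of success with budget $\eta$ is at most $\E\,\suc(n-J,\eta-c(\hat U))+O(N^{-9})$.
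\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Let $\mu_A(v)$ and $\mu_B(v)$ be the probabilities, given $\hat U$, that Alice's and Bob's labels agree with $v$. Put $\delta=N^{-20}$, and choose $j=O(\ln N)$ with $p^{\lfloor j/2\rfloor}\le\delta/2$. Let $J_0$ be the first depth on the path at which $\mu_A\mu_B\le\delta^2$, or $n$ if there is none. Put $J=\min(n,J_0+j)$. Then (b) holds.

The nodes with $\mu_A\mu_B>\delta^2$ and their children form a tree of size $N^{O(1)}$ and bounded degree. Two symbols suffice to test whether a node is on the path. Testing nodes that split the remaining tree in a bounded ratio finds $X^{J_0}$ in $O(\ln N)$ tests. A fixed prefix code sends the next $J-J_0$ letters. This proves (a).

Let $D_B(v)$ be the divergence from the prior of Bob's labels in the subtree at $v$, given $\hat U$ and his agreement with $v$. For any set of pairwise incomparable nodes,
\[
\sum_v\mu_B(v)D_B(v)\le-\ln\Pr\{\hat U\}.
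\]
Indeed, the right side bounds the divergence of all his labels. Condition on his labels outside the subtrees, which determine the agreement events, and apply superadditivity and convexity of divergence. For $I=J_0$ and for $I=J$ it follows that
\begin{equation}\label{e:fresh}
\E\big[1\{\mu_A(X^I)\le\delta\}D_B(X^I)\big]\le\delta H(\hat U)=O(N^{-19}).
\end{equation}
The same holds with the parties exchanged.

If $J=n$, the subtree has no labels. Otherwise one factor at $v=X^{J_0}$ is at most $\delta$, say $\mu_A(v)$. Given Alice's labels, a continuation $w$ of length $j$ that agrees with them has probability $\mu_B(vw)/\mu_B(v)$. Under the prior law of Bob's labels it would have probability at most $\delta/2$. So the continuations with $\mu_B(vw)>\delta$ have total probability at most twice the variational distance between these laws. By \eqref{e:fresh} and Pinsker's inequality, both factors at $X^J$ are thus at most $\delta$, outside an event of probability $O(N^{-9})$. Applying \eqref{e:fresh} at $J$ to both parties proves (c).

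For (d), fix $(\hat U,X^J)$. Given labels on the subtree, each party can privately sample its remaining labels from their conditional law, arbitrarily where this law is undefined. The parties then resume the protocol. This is a protocol for $n-J$ turns, and (c) gives the bound.
\end{IEEEproof}

\section{Infimum of $\varepsilon$-achievable threshold}
We first show that a positive overflow probability gives no first-order gain.

\begin{theorem}\label{t:strong}
For every $P$, all costs and $0\le\varepsilon<1$, we have $R(\varepsilon)=\rho$. Moreover,
\begin{equation}\label{e:tail}
\suc(N,\rho N-N^{0.7})=O(N^{-8}).
\end{equation}
\end{theorem}
\begin{IEEEproof}
(Direct Part) For $R>\rho$, choose a lossless protocol for $k$ turns with average cost below $kR$. Repeat it and apply the law of large numbers.

(Converse Part) It suffices to prove \eqref{e:tail}. Put $b=N^{1/3}$, and let $1\le n\le N$ and $\eta\ge b+c_K$. Pad an optimal protocol so that every transcript costs at least $b$; this does not affect success. Interrupt it when the cost first reaches $b$. Lemma~\ref{l:restart} gives
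\begin{equation}\label{e:rec}
\suc(n,\eta)\le\E\,\suc(n-J,\eta-b)+O(N^{-9}).
\end{equation}
This phase makes $X^J$ public at cost $b+O(\ln N)$. By \eqref{e:count}, $J=O(b)$ outside an event of probability $e^{-b}$.

To bound $\E J$, run the phase $N^3$ times in succession on a deep tree, each time from the node just found. By Lemma~\ref{l:restart}(c), the successive advances are within variational distance $O(N^{-6})$ of independent copies of $J$. The expected shortfall from depth $n'=\lceil N^3\E J\rceil$ is therefore $O(N^{5/2})$. Send the missing letters with a fixed code. Since $E_{n'}\ge\rho n'$, we obtain $\rho\E J\le b+O(\ln N)$.

Now iterate \eqref{e:rec}, starting from $n=N$ and $\eta=\rho N-N^{0.7}$, until the budget is $O(b)$. There are $O(N^{2/3})$ steps. The conditional means of the advances sum to at most $N-N^{0.7}/\rho+O(N^{2/3}\ln N)$. By Azuma's inequality, at least $N^{0.7}/(2\rho)$ turns remain, except with probability $O(N^{-8})$. The bound \eqref{e:count} completes the proof.
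\end{IEEEproof}

When every letter is unlikely, almost none of the one-letter redundancy can be removed.

\begin{theorem}\label{t:diffuse}
There is a constant $C$, depending only on the costs, such that for every $P$ and $0\le\varepsilon<1$,
\[
\ell-C(\ln(1/p))^{-1/3}\le R(\varepsilon)\le\ell .
\]
\end{theorem}
\begin{IEEEproof}
Here implied constants depend only on the costs. We first show that every local code satisfies
\begin{equation}\label{e:approx}
D(Q\|q)+h\ge r-O(\zeta^{1/3}+p^{2/3}).
\end{equation}
Put $t=\sqrt\zeta+p$. Since $r\le C_0$, we may assume $t<1/4$. For each $x$ with $\bar\nu(x)>0$, take its cheapest codeword $u_x$ and put $q_x=q(u_x)$. Write $Q=\nu+(Q-\nu)$ and apply the log-sum inequality to the second part. This gives
\begin{equation}\label{e:split}
D(Q\|q)+h\ge\sum_x\bar\nu(x)\ln\frac{\bar\nu(x)}{q_x}+\zeta\ln\zeta .
\end{equation}

Discard the letters with $\bar\nu(x)<(1-t)P(x)$; their probability is at most $\zeta/t\le t$. The minimal strings $u$ with $q(u)\le t$ have total $q$-mass one, and each has $q(u)\ge te^{-\alpha c_K}$. For one such $u$, the remaining letters whose codewords extend $u$ have probability at most $q(u)$. Discard these too, and also the letter, if any, whose codeword is a prefix of $u$. Let $\mathcal G$ be the set of letters kept. The discarded probability is at most $3t$.

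Encode the discarded letters by $u$ followed by the code \eqref{e:hu} for their conditional law. Together with the $u_x$, $x\in\mathcal G$, this is a prefix code for $P$. Hence
\[
\sum_{x\in\mathcal G}P(x)\ln\frac{P(x)}{q_x}\ge r-O(t).
\]
The negative terms of this sum total at least $-\sum_xq_x\ge-1$, and $(1-t)P\le\bar\nu\le P$ on $\mathcal G$. So $\mathcal G$ contributes at least $r-O(t)$ to \eqref{e:split}. By the log-sum inequality, the other terms contribute at least $-O(t\ln(1/t))$. This proves \eqref{e:approx}.

We may assume that $p$ is small. With $\beta=\sqrt p$ we have $\theta=O(\sqrt p)$ and $A=O(1/\ln(1/p))$. A lossless protocol with $\E c(U)\le n\ell$ has $W\le nC_0$ by \eqref{e:account}. Lemma~\ref{l:local}, \eqref{e:approx} and Jensen's inequality then give
\[
\alpha\E c(U)\ge nH+(n-1)r-O\big(n(A^{1/3}+p^{2/3}+\theta)\big).
\]
Let $n\to\infty$ and apply Theorem~\ref{t:strong}. The upper bound is in \eqref{e:rho}.
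\end{IEEEproof}

Our main result removes the error term.

\begin{theorem}\label{t:exact}
Let $K=2$ and let $P$ be uniform. There are a number $M_0(c_1,c_2)$ and an absolute constant $\delta_0>0$ with the following property. Suppose that
\begin{equation}\label{e:cond}
M\ge M_0(c_1,c_2),\qquad\text{or}\qquad M=2\ \text{ and }\ c_2\le(1+\delta_0)c_1 .
\end{equation}
Then $E_n=n\ell$ for every $n$, and $R(\varepsilon)=\ell$ for $0\le\varepsilon<1$. Moreover, there is $\kappa>0$ such that every lossless protocol satisfies
\begin{equation}\label{e:stable}
\E c(U)\ge n\ell+\kappa W-O(1).
\end{equation}
\end{theorem}
\begin{IEEEproof}
It suffices to prove \eqref{e:stable}. It gives $\rho=\ell$, and the rest follows from \eqref{e:rho} and Theorem~\ref{t:strong}. For $n=1$ it follows from \eqref{e:account}, so let $n\ge2$.

(Binary alphabet) Here $\ell=(c_1+c_2)/2$. The expected length of $U$ is at least $H(U)/\ln2=n+W/\ln2$. In any prefix code with two words, one word contains the symbol $2$. By Lemma~\ref{l:structure}, the expected number of occurrences of this symbol is at least $n/2-C_2W$. Thus
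\[
\E c(U)\ge c_1(n+W/\ln2)+(c_2-c_1)(n/2-C_2W),
\]
and $\delta_0=1/C_2$ suffices.

(Large alphabet) Put $\gamma_i=\alpha c_i$, $\Gamma=\gamma_1+\gamma_2$ and $\xi=\gamma_1e^{-\Gamma}\in(0,1)$. We shall find $\Lambda$, independent of $M$, such that every local code satisfies
\begin{equation}\label{e:dual}
D(Q\|q)+(1-\xi)h+(\Lambda+1)\zeta\ge r .
\end{equation}
Given this, Lemma~\ref{l:local} yields
\[
\alpha\E c(U)\ge nH+(n-1)r+\big[1-(1-\xi)(1+\theta)-(\Lambda+1)A\big]W .
\]
With $\beta=M^{-1/2}$, both $\theta$ and $A$ tend to zero as $M\to\infty$. The bracket tends to $\xi$, which proves \eqref{e:stable}.

To prove \eqref{e:dual}, take $M-1$ cheapest binary strings, counting the empty string. They are the internal nodes of a full tree with $M$ leaves, Varn's tree. Let $t^*$ be the largest value of $\alpha c$ on them, and put $z(u)=t^*+\Gamma-\alpha c(u)$. Then $z\ge\Gamma$ on these internal nodes, $z\le\Gamma$ on all other strings, and $z\in[\gamma_1,\Gamma]$ on the leaves.

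Define $\Psi(z)=\max(z,\xi e^z)$, so that $\Psi(z)=z$ on $[\gamma_1,\Gamma]$. Splitting a leaf changes the sum of $\Psi$ over the leaves by
\[
\Psi(z-\gamma_1)+\Psi(z-\gamma_2)-\Psi(z).
\]
For the two children, the linear terms sum to $2z-\Gamma$ and the exponential terms sum to $\xi e^z$. So the change is nonnegative for $z\ge\Gamma$. For $z\le\Gamma$ it is nonpositive, since the mixed sums also satisfy $z-\gamma_i+\xi e^{z-\gamma_j}\le z$. Varn's tree therefore maximizes the sum. Its average cost is at least $\ell$, so every leaf set $\mathcal S$ satisfies
\[
\sum_{u\in\mathcal S}\Psi(z(u))\le M(t^*+\Gamma-\alpha\ell).
\]

Put $y_u=MQ(u)$ and $w_u=M\nu(u)$, so that $w_u\le\min(1,y_u)$. The last inequality and $r=\alpha\ell-\ln M$ give
\begin{equation}\label{e:phi}
D(Q\|q)-r\ge\frac1M\sum_u\phi(y_u),\qquad\phi(y)=y\ln y+\inf_z\{\Psi(z)-yz\}.
\end{equation}
We need two bounds on $\phi$. First, $\Psi(z)\ge\xi e^z$ gives $\phi(y)\ge-By$, where $B=\ln(1/\xi)$. Second, $\phi(y)\ge(1-\xi)y\ln y$ for $y\le1$. Indeed, for $z\ge0$ we have $\Psi(z)-yz\ge(1-y)\xi\ge\xi y\ln(1/y)$, and for $z<0$ we have $\Psi(z)-yz\ge\xi(e^z-yz)\ge\xi y\ln(1/y)$.

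These bounds imply, for some $\Lambda\ge2B$ and all $0\le w\le\min(1,y)$, that
\begin{equation}\label{e:point}
\phi(y)+(1-\xi)w\ln(1/w)+\Lambda(y-w)\ge0 .
\end{equation}
If $w\le y/2$, or if $y/2<w\le w_0:=e^{-2B/(1-\xi)}$, use the first bound. Otherwise $w_0\le w\le y\le2$. The function $\phi$ is Lipschitz on $[w_0,2]$, being the sum of a smooth function and a finite concave function on $(0,\infty)$. So the second bound, applied at $w$, gives \eqref{e:point}.

Finally, $\sum_u(y_u-w_u)=M\zeta$, and
\[
\frac1M\sum_uw_u\ln\frac1{w_u}=h+\sum_x\bar\nu(x)\ln\frac{P(x)}{\bar\nu(x)}\le h+\zeta .
\]
Summing \eqref{e:point} over $u$ and using \eqref{e:phi} proves \eqref{e:dual}.
\end{IEEEproof}

\begin{remark}
In Theorem~\ref{t:exact} we have $\ell>H/\alpha$ unless $c_1=c_2$ and $M$ is a power of two, because equality requires a full tree whose leaves all have the same cost. For example, with unit costs and $M=3\cdot2^j$ large, a turn costs exactly the Huffman length $j+5/3$. One-way coding needs only $j+\log_23$ bits per letter.
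\end{remark}

Define the \emph{interactive capacity} as the supremum of $R$ such that every binary protocol of length $n$ can be simulated at cost at most $n/R$. The simulation may use shared randomness. Each party must recover the transcript, with error probability tending to zero uniformly over protocols and inputs. In both protocols the speaker may depend on the history.

\begin{corollary}\label{c:cap}
If $K=2$ and $c_1<c_2\le(1+\delta_0)c_1$, the interactive capacity is $2/(c_1+c_2)$ bits per unit cost. This is strictly less than the Shannon capacity $\alpha/\ln2$.
\end{corollary}
\begin{IEEEproof}
For achievability, add a shared random bit modulo two to each transmitted bit, and apply the law of large numbers.

For the converse, simulate the binary conversation and fix the shared randomness. Given the transcript, let $a_w$ be the probability that Alice's labels agree with $w\in\mathcal X^n$ and that she outputs $w$. Define $b_w$ likewise for Bob. Both parties are right with probability $\sum_wa_wb_w\le\max_w\sqrt{a_wb_w}$. Since $a_wb_w$ is at most the posterior probability of $w$, the best guess from the transcript alone is right with probability tending to one. Now apply \eqref{e:tail} with $\rho=(c_1+c_2)/2$. Strictness follows from $1=e^{-\alpha c_1}+e^{-\alpha c_2}>2e^{-\alpha(c_1+c_2)/2}$.
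\end{IEEEproof}

\section{Infimum of $(\varepsilon,a)$-achievable threshold}
Throughout this section $K=2$, $P$ is uniform and \eqref{e:cond} holds. An optimal one-letter code is a full tree, and its total cost is the sum of $c(u)+c_1+c_2$ over the internal nodes $u$. Its internal nodes thus have the $M-1$ smallest costs, and these determine the leaf costs. Hence all optimal codes have the same cost distribution. Let $\sigma^2$ be its variance, and let $\Phi$ be the standard Gaussian distribution function.

\begin{theorem}\label{t:second}
Let $K=2$, let $P$ be uniform and assume \eqref{e:cond}. For $0<\varepsilon<1$,
\[
L(\varepsilon,\ell)=\sigma\,\Phi^{-1}(1-\varepsilon).
\]
\end{theorem}

A protocol with small overflow probability may have a large average cost, so \eqref{e:stable} does not apply directly. We shall interrupt the protocol as soon as it goes astray. For this purpose we allow \emph{flags}, which are binary messages of cost zero. At most one flag may be raised in a run.

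\begin{lemma}\label{l:flags}
Consider a lossless protocol for $n\le N$ turns with $O(N)$ flags. For a suitable constant $C$, put $\Delta=\E c(U)-n\ell+C\ln N$. Then $\Delta\ge\ln N$ and $W=O(\Delta)$. Moreover, there are independent copies $\ell_k$ of the optimal codeword cost such that
\begin{equation}\label{e:couple}
\sum_{k=1}^n\E|c(S_k)-\ell_k|+\E c(S_{n+1})=O(\Delta).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Lemmas~\ref{l:waste} and~\ref{l:open} do not involve costs, and they hold with flags counted as symbols. A flag raised with conditional probability $x$ has entropy at most $x\ln N+O(1/N)$. So the flags contribute $O(\ln N)$ to $H(U)$. The identity \eqref{e:account}, summed over paid symbols, and the bound on the expected number of paid symbols change only by this amount.

In Lemma~\ref{l:local}, declare a window failed if its owner raises a flag in it. Take a full tree whose leaves include the strings of the other outcomes, and whose nodes include the strings sent before a raised flag. After a raised flag, complete the string to a leaf with independent symbols of law $q$. By convexity, $D(Q\|q)$ is still at most the expected sum of $D(P_t\|q)$ over the owner's paid symbols in the window. The bound on $h$ is unchanged, and the weighted sum of $\zeta$ grows by at most one.

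In Lemma~\ref{l:structure}, also call a segment with a raised flag defective. Two non-defective segments with the same past first differ at a paid symbol, so deleting flags preserves the prefix property. The bound becomes $O(W+1)$. The proof of Theorem~\ref{t:exact} now gives \eqref{e:stable} with $O(\ln N)$ in place of $O(1)$. This proves the first two claims.

Truncate codeword costs at $M(\ell+1)$. The truncated mean of an optimal code is $\ell$. That of any other prefix code is at least $\ell+\gamma$ for a fixed $\gamma>0$, because only finitely many codes are unaffected by the truncation. Hence
\[
\E c(U)\ge n\ell+\gamma\sum_k\Pr\{\varphi_k\text{ is not optimal}\}-O(W+1).
\]
Replace each non-optimal $\varphi_k$ by a fixed optimal code, and put $\ell_k=c(\varphi_k(X'_k))$. These are independent copies of the optimal cost, and $\sum_k\Pr\{c(S_k)\ne\ell_k\}=O(\Delta)$. The negative parts of $c(S_k)-\ell_k$ are bounded, so their total mean is $O(\Delta)$. The signed sum, with $c(S_{n+1})$ added, has mean at most $\Delta$. This gives \eqref{e:couple}.
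\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{t:second}]
(Direct Part) Encode each turn with an optimal code and apply the central limit theorem.

(Converse Part) Let $N$ be large, $m=\lceil N^{0.6}\rceil$ and $\omega=\lceil N^{0.42}\rceil$. For $N^{0.7}\le n\le N$, take a deterministic protocol attaining $\suc(n,\eta)$. Pad it so that every transcript costs at least $m\ell$. By \eqref{e:count} this lowers the probability of success by $O(N^{-9})$.

\emph{Step 1: one phase.} Take $\beta=3/4$. Call a node of depth at most $2m$ \emph{reached} once it and all its ancestors have opened. Thus $X^k$ is reached at time $t_k$. After each symbol of the protocol, let $b$ be the cost so far and $v$ a deepest reached node, and proceed as follows.
\begin{itemize}
\item Stop if $b\ge m\ell$ or $|v|<b/\ell-\omega$.
\item Otherwise consider the ancestor $\omega$ levels above $v$, or the root if $|v|<\omega$. Each party in turn sends a flag, raised if its labels disagree with this ancestor. Stop at the first raised flag.
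\end{itemize}
Posterior probabilities take the earlier flags into account. Apply Lemma~\ref{l:restart} at the stop; flags do not affect its proof. With $Z=c(\hat U)-J\ell$ and $x=\eta-n\ell$, we get
\begin{equation}\label{e:rec2}
\suc(n,n\ell+x)\le\E\,\suc\big(n-J,(n-J)\ell+x-Z\big)+O(N^{-9}).
\end{equation}
The last pair of unraised flags, if there is one, certifies a node of depth at least $c(\hat U)/\ell-O(\omega)$. By Lemma~\ref{l:restart}(b), $Z\le O(\omega)$ always.

\emph{Step 2: moments of $Z$.} Complete the phase to a lossless protocol for $2m$ turns: make $X^J$ public, then use an optimal code for each remaining turn. Deeper labels serve as private randomness. Let $Z'$ be the cost of this protocol minus $2m\ell$, and let $\Delta$ be as in Lemma~\ref{l:flags}.

There are $O(m)$ possible flag patterns, according to which flag, if any, is raised. Assuming a fixed pattern gives an ordinary protocol that may err. So \eqref{e:tail} and the union bound give $Z'\ge-O(\omega)$ outside an event of probability $O(m^{-7})=O(N^{-4})$. The phase costs at most $m\ell+O(\ln N)$, so this bound forces $J<2m$, and then
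\[
Z'=Z+O(\ln N)+Z''.
\]
Here $Z''$ is the centered cost of turns $J+1,\dots,2m$. Hoeffding's inequality, applied to every starting point, gives $|Z''|\le\omega$ outside an event of probability $O(N^{-4})$. The same bound holds for $\sum_{k\le2m}(\ell_k-\ell)$. Thus all these variables are $O(\omega)$ outside such an event, and they are always $O(N)$.

By \eqref{e:couple}, $\E Z'^2=2m\sigma^2+O(\omega\Delta)$. By Lemma~\ref{l:restart}(c), given $(\hat U,X^J)$, the variable $Z''$ has mean zero and variance $(2m-J)\sigma^2$, up to errors that contribute $o(1)$. Therefore
\begin{equation}\label{e:mom}
\E Z\ge\Delta-O(\ln N),\qquad\E Z^2=\sigma^2\E J+O(\omega\Delta).
\end{equation}

Next we bound the probability of stopping before cost $m\ell$. A raised flag implies that at least $\omega/2$ opened nodes $v$ fail $F_v$. By Lemma~\ref{l:open}(a), this has probability $O(\Delta/\omega)$. A stop with $|v|<b/\ell-\omega$ implies $\sum_{i\le k}(c(S_i)-\ell)>(\omega-1)\ell$ for some $k\le2m$. By \eqref{e:couple} and Doob's inequality, this has probability $O((\Delta+\sqrt m)/\omega)$. If neither happens, then $J\ge m-O(\omega)$. So either $\omega=O(\Delta)$ or $\E J\ge m/2$. In both cases \eqref{e:mom} gives
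\begin{equation}\label{e:drift}
\E Z\ge\Delta/2-O(N^{-0.55})\,\E J .
\end{equation}

\emph{Step 3: comparison with a Gaussian.} We use Lindeberg's method. Fix $\delta>0$, on which constants may now depend. For a standard Gaussian variable $G$, put
\[
V(n,x)=\E\Big[1+\exp\Big(-\frac{(x+\sigma\sqrt n\,G)/\sqrt N+\delta}{\delta^2}\Big)\Big]^{-1}.
\]
Then $V_n=\sigma^2V_{xx}/2$, $0<V_x=O(N^{-1/2})$, and $|\partial_x^iV|=O(N^{-(i-1)/2})V_x$ for $i=2,3,4$. In particular, $V_x$ changes by a bounded factor when $n$ changes by $O(m)$ and $x$ by $O(\omega)$. Taylor's formula gives
\begin{align*}
\E V(n-J,x-Z)-V(n,x)={}&-V_x\E Z+\tfrac12V_{xx}(\E Z^2-\sigma^2\E J)\\
&+V_x\,O\Big(\frac{\omega\E Z^2+\omega\E J}{N}+\frac{m\E J}{N^{3/2}}\Big)+O(N^{-2}).
\end{align*}
Substitute \eqref{e:mom} and \eqref{e:drift}. Since $\omega=o(\sqrt N)$, the terms containing $\Delta$ total $(-\frac12+o(1))V_x\Delta\le0$. Since $J\ge1$, the other terms are at most $O(N^{-1.05})\E J$.

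For $n<N^{0.7}$ we have, uniformly in $x$,
\[
\suc(n,n\ell+x)\le V(n,x)+e^{-1/\delta}+o(1).
\]
Indeed, if $x\le-N^{0.49}$, then either the budget is negative, or $n\ge N^{0.49}/\ell$ and \eqref{e:tail} applies. For larger $x$ we have $V(n,x)\ge1-e^{-1/\delta}-o(1)$.

Induction on $n$ with \eqref{e:rec2} extends this bound to all $n\le N$, with an additional term $O(nN^{-1.05})=o(1)$. Take $n=N$ and $x=L\sqrt N$. Let $N\to\infty$ and then $\delta\to0$. We obtain
\[
\limsup_{N\to\infty}\suc(N,N\ell+L\sqrt N)\le\Pr\{\sigma G\ge-L\},
\]
which proves the converse, including the case $\sigma=0$.
\end{IEEEproof}

\section{Conclusion}
For one encoder, the cost capacity and the information spectrum determine the overflow thresholds. For a conversation with two code symbols and equiprobable letters, under \eqref{e:cond}, the thresholds are instead determined by the mean and variance of the cost of an optimal one-letter code. For general finite alphabets and memoryless costs, the first-order statement holds up to an error that vanishes with the largest letter probability.

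Our proof gives a large $M_0$ and a small $\delta_0$, and we have not optimized either. It remains open to find the full range of sources and costs for which turn-by-turn coding is optimal, and to treat the conditional cost functions of \cite{NM}.

\end{document}
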